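# The Computational Price of Oracle-Robust Online Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the stationarity guarantee for oracle-robust online alignment can be pushed towards optimality. Call a parameter an $(r,\varepsilon)$-minimizer if no feasible parameter within distance $r$ lowers the loss by more than $\varepsilon$. Stationarity gives $\varepsilon=O(r^2)$. For log-linear policies and every uncertainty radius $0<\rho<1/4$, we show that the cost of doing better is exponential in $r^2/\varepsilon$, with nearly matching upper and lower bounds. The lower bound is unconditional for statistical-query methods, and holds for all algorithms under the Satisfiability Hypothesis. Robustness causes this cost. At $\rho=0$, on a Euclidean ball, the gap $O(r^3)$ is reachable in polynomial time, and global minimization takes time $\exp(\widetilde O(\varepsilon^{-2/3}))$ instead of $\exp(\varepsilon^{-1+o(1)})$.

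## 1 Introduction

SAIL (Ding et al., 2024) trains a language model on comparisons between its own responses. Li, Gaur and Aggarwal (2026) protect this procedure against a misspecified preference oracle by letting an adversary move every preference probability by up to $\rho$. They show that the worst-case loss is the nominal loss plus $\rho\beta$ times an expected absolute score. They also find an approximately stationary point with polynomially many samples.

A stationary point may be a saddle. Two lines of work suggest that more is possible. Optimality guarantees are known for restricted or regularized forms of nominal SAIL (Wu et al., 2026a), and proximal methods escape suitably regular saddles of weakly convex functions (Davis, Díaz and Drusvyatskiy, 2022). The robust penalty also looks harmless, since it is convex for each fixed comparison.

We show that its kinks are an obstruction. They can hide a small depression among exponentially many candidate minimizers, and they can impose sign constraints inside a Euclidean ball. Our results are the following.

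- **Lower bounds.** Finding an $(r,\varepsilon)$-minimizer takes $\exp(\widetilde\Omega(r^2/\varepsilon))$ statistical queries. On the unit ball, it is coNP-hard even to decide whether the reference policy is a local minimizer.
- **A nearly matching algorithm.** The negative curvature of the objective is dominated by a single matrix of bounded trace. This gives a running time of $\exp(O(r^2/\varepsilon))$ times a polynomial.
- **A separation.** Algorithms for nominal SAIL beat both the query and the time lower bound. At the level of second-order guarantees, the separation is polynomial versus exponential.

## 2 Problem Setup

We use the model of Li et al. (2026), with features normalized to have norm at most one.

**Assumption 1 (Model).** The response set $Y$ is finite, and $\pi_\theta(y\mid x)\propto\exp\langle\theta,\psi(x,y)\rangle$ with $\|\psi\|\le1$. The set $\Theta\subset\mathbb R^d$ is closed and convex, contains $\theta_{\rm ref}$, and lies within distance $D$ of it. The nominal oracle $P^\star$ is Bradley–Terry with values in $[\delta,1-\delta]$, and $0\le\rho<\delta$.

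Let $d_\theta$ be the law of $z=(x,y_1,y_2)$, where $x\sim\mu$ and $y_1,y_2$ are independent draws from $\pi_\theta(\cdot\mid x)$. Put
$$\Delta\psi=\psi(x,y_1)-\psi(x,y_2),\qquad h_\theta(z)=\langle\theta-\theta_{\rm ref},\Delta\psi\rangle,\qquad p(z)=P^\star(y_1\succ y_2\mid x).$$
By Theorem 3.2 of Li et al., the worst-case loss is
$$L_\rho(\theta)=\mathbb E_{z\sim d_\theta}\,\phi_z(h_\theta(z)),\qquad
\phi_z(h)=\log\bigl(2\cosh\tfrac{\beta h}{2}\bigr)+\beta\bigl(\tfrac12-p(z)\bigr)h+\rho\beta|h|.\tag{1}$$
Nominal SAIL is $L_0$. Throughout, constants depend only on $\beta,\rho,D$, and $0<\varepsilon\le1/2$.

**Definition 2.1.** For $0<r\le 2D$, a point $\theta\in\Theta$ is an *$(r,\varepsilon)$-minimizer* if $L_\rho(u)\ge L_\rho(\theta)-\varepsilon$ for all $u\in\Theta$ with $\|u-\theta\|\le r$. We call $r$ the scale and $\varepsilon$ the gap.

The case $r=2D$ is global minimization. For a smooth function, the gap $O(r^3)$ corresponds to second-order stationarity.

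**Background (what stationarity gives).** Suppose the Moreau envelope used by Li et al. has gradient norm at most $r^2$ at $\theta$. The proximal point is then within $O(r^2)$ of $\theta$ and has a subgradient of norm at most $r^2$. Since $L_\rho$ is Lipschitz and weakly convex, $\theta$ is an $(r,O(r^2))$-minimizer. Their Theorem 4.1 therefore achieves the gap $O(r^2)$ in polynomial time.

**Access.** A *sampling algorithm* draws labeled comparisons from policies of its choice, reads features, and projects onto $\Theta$. A *statistical query* specifies $\theta$ and a $[-1,1]$-valued function of a labeled comparison. It returns the mean under $d_\theta$ up to an adversarial error $\tau$. This models mini-batch estimates of values, gradients or Hessians whose errors are treated as worst-case. All algorithms must succeed with probability at least $2/3$.

Our exponential time bounds use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990). It is weaker than the recently refuted Exponential Time Hypothesis; see Brunner et al. (2026).

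**Assumption 2 (SH).** For no $\nu>0$ can a bounded-error algorithm decide 3-CNF formulas of length $n$ in time $2^{O(n^{1-\nu})}$.

**Remark 2.2.** If $\rho\ge1/4$, then $|p(z)-\frac12|\le\frac12-\delta<\rho$. So $\phi_z\ge\log2$, and $\theta_{\rm ref}$ is optimal. The range $0<\rho<1/4$ thus contains every nontrivial positive radius.

## 3 Proposed Approach

### 3.1 Five-response prompts

Both lower bounds take $Y=\{1,\dots,5\}$ and $\theta_{\rm ref}=0$. In a prompt of *type $(a,p)$*, response 1 has feature $a$ and reward $\log\frac p{1-p}$. The other four responses have feature and reward zero. We always use $\|a\|\le1$ and $p\in[\frac14,\frac34]$.

**Lemma 3.1 (Loss of one prompt).** A prompt of type $(a,p)$ has loss $\log2+\ell_p(\langle a,\theta\rangle)$, where
$$\ell_p(h)=w(h)\Bigl[\log\cosh\tfrac{\beta h}2+\beta(\tfrac12-p)h+\rho\beta|h|\Bigr],\qquad w(h)=\frac{8e^h}{(e^h+4)^2}.$$
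Let $0<\beta\le1$ and $0<\rho<1/4$. Set $\ell^+(h)=\ell_{1/2+\rho}(h)$ and $\ell^-(h)=\ell_{3/4}(-h)$. Then, as $h\downarrow0$,
$$\ell^\pm(h)=b_\pm h\pm c_\pm h^2+O(h^3),\qquad b_+=0,\quad b_-,c_+,c_->0.$$

*Proof.* With probability $w(h)$, exactly one of the two sampled responses is response 1. Otherwise the score is zero. Now apply (1). With $w_0=8/25$ we have $w(h)=w_0(1+\frac35h+O(h^2))$. Hence
$$c_+=\tfrac18w_0\beta^2,\qquad b_-=w_0\beta(\tfrac14+\rho),\qquad c_-=w_0\beta\bigl(\tfrac35(\tfrac14+\rho)-\tfrac\beta8\bigr)>0.\qquad\blacksquare$$

Mixtures of these prompts satisfy all six assumptions of Li et al., with $\delta=1/4$. In particular, the nominal loss is smooth on all of $\mathbb R^d$, because $w$ and its derivatives decay exponentially.

### 3.2 Weak convexity with bounded trace

Write $\|v\|_A^2=v^\top Av$. Li et al. bound the negative curvature by a multiple of the identity, whose trace grows with $d$. A matrix of constant trace suffices.

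**Lemma 3.2.** For a suitable constant $C$, let $\Sigma=C\,\mathbb E_{x\sim\mu,\,y\sim\pi_{\rm ref}}[\psi\psi^\top]$. Then $\operatorname{tr}\Sigma\le C$, and $L_\rho+\frac12\|\cdot\|_\Sigma^2$ is convex on $\Theta$.

*Proof sketch.* Every negative term in the Hessian is controlled by the variance of the features. See Appendix D.

### 3.3 Algorithm development

Lemma 3.2 makes proximal steps in the $\Sigma$-metric convex. Bounded trace means that a random center has a reasonable chance of being close, in that metric, to the best nearby point.

**Algorithm 1 (Proximal steps from random centers).**

1. Compute a symmetric $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_{\rm op}\le1/d$. Set $A=\widehat\Sigma+I/d$, $T=1+\operatorname{tr}A$, $s^2=\varepsilon/(4T)$ and $\theta=\theta_{\rm ref}$.
2. Draw $\lceil C\varepsilon^{-1}e^{r^2/(2s^2)}\rceil$ centers $z\sim N(\theta,s^2I)$. Discard those with $\|z-\theta\|_A>1+r\sqrt T$.
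3. For each remaining center, minimize $L_\rho(u)+\frac12\|u-z\|_A^2$ over $\Theta$ to accuracy $\varepsilon/4$.
4. Estimate the loss of $\theta$ and of each candidate to accuracy $\varepsilon/16$. If some candidate improves the estimate by $\varepsilon/4$, move there and return to step 2. Otherwise output $\theta$.

## 4 Analysis

**Main results.** In the two lower bounds, fix rational numbers $0<\beta\le1$ and $0<\rho<1/4$. All hard instances have five responses and $D\le2$.

**Theorem 4.1 (Query lower bound).** There are constants $c,C>0$ with the following property. Let $0<r\le2$ and $0<\tau<\varepsilon$, and suppose that
$$k:=\Bigl\lfloor\frac{c\,r^2}{\varepsilon\log(1/\tau)}\Bigr\rfloor\ge C\log(1/\tau).$$
Then finding an $(r,\varepsilon)$-minimizer in dimension $k+1$ requires $e^{k/16}$ statistical queries of tolerance $\tau$. This holds even if everything except $\mu$ is known.

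*Proof sketch.* We build an objective with $2^k$ equally good vertices and modulate the prompt density at frequency $\omega$. The kink turns this modulation into a depression of depth $\Omega(\omega^{-2})$ at one hidden vertex. Modulations for distant vertices are nearly orthogonal. See Appendix B.

**Theorem 4.2 (Hardness at the reference policy).** There is a constant $c_0>0$ and a polynomial-time map from 3-CNF formulas of length $n$ to explicit finite instances with $d\le n\operatorname{polylog}n$ and $\Theta$ the unit ball, such that:

1. If the formula is unsatisfiable, $\theta_{\rm ref}$ is the unique stationary point and the global minimizer.
2. If it is satisfiable, $\theta_{\rm ref}$ is stationary but is not a local minimizer.
3. Given any $r\in(0,2]$ and any $(r,c_0r^2/d)$-minimizer, one can decide satisfiability in polynomial time.

*Proof sketch.* Prompts with $p\approx\frac12+\rho$ are nearly flat on one side of their kink and steep on the other. They confine descent directions to an orthant, on which other prompts reproduce the Motzkin–Straus form of a graph. See Appendix C.

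The upper bounds hold for every fixed $\beta>0$ and $D$.

**Theorem 4.3 (Upper bound).** Under Assumption 1, Algorithm 1 finds an $(r,\varepsilon)$-minimizer in time $\exp(O(r^2/\varepsilon))\operatorname{poly}(d,|Y|,1/\varepsilon)$. It can be run with samples, or with statistical queries of tolerance $\operatorname{poly}(\varepsilon/d)$.

**Theorem 4.4 (Nominal SAIL).** Let $\rho=0$.

1. If $\varepsilon\ge Cr^3$, then $\operatorname{poly}(d,1/\varepsilon)$ queries of tolerance $\operatorname{poly}(\varepsilon/d)$ suffice to find an $(r,\varepsilon)$-minimizer. If $\Theta$ is a ball centered at $\theta_{\rm ref}$, the time is $\operatorname{poly}(d,|Y|,1/\varepsilon)$.
2. On such a ball, a sampling algorithm finds a global $\varepsilon$-minimizer in time $\exp\bigl(O(\varepsilon^{-2/3}\log^2(d|Y|/\varepsilon))\bigr)$.

These are proved in Appendices D and E. At $\varepsilon=Cr^3$, with small $r$ and tolerance polynomial in $r$, the separation is unconditional. The nominal problem needs polynomially many queries, and the robust problem needs $\exp(\Omega(r^{-1}/\log(1/r)))$.

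**Corollary 4.5 (How far stationarity can be improved).** Fix $\beta,\rho$ as in Theorem 4.2, and let $\nu>0$. Consider sampling algorithms on the unit ball.

1. For $r\le1/2$, the gap $r^2/\log(1/r)$ is achievable in time $\operatorname{poly}(d,|Y|,1/r)$.
2. In that time, the gap $O(r^{2+\nu})$ is not achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under SH, neither is $O(r^2/\log^{1+\nu}(1/r))$.
3. Under SH, for each fixed $r\in(0,2]$, no algorithm finds $(r,\varepsilon)$-minimizers in time $\exp(O(\varepsilon^{-1+\nu}))\operatorname{poly}(d,1/\varepsilon)$.

*Proof.* Part 1 follows from Theorem 4.3. For part 2, apply Theorem 4.2(3) with $r\asymp d^{-2/\nu}$ and with $\log(1/r)\asymp d^{1/(1+\nu/2)}$, respectively. In both cases the promised gap is $o(r^2/d)$. For part 3, take $\varepsilon=c_0r^2/d$. ∎

## 5 On the practical role of the reference policy

In Table 1 of Li et al., the robust policy has worst-case loss $0.6932$ and sensitivity penalty $0.0025$. The reference policy has values $\log2\approx0.6931$ and $0$. When training ends at such values, one would like to know whether the uncertainty set rules out any improvement, or whether the optimizer has stalled.

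Theorem 4.2 shows that this question is intractable in general, even when the oracle is known exactly. Unless $\mathrm{NP}=\mathrm{coNP}$, optimality of the reference policy does not always have a short certificate.

## 6 Conclusion

Under SH, polynomial-time algorithms can improve the local gap implied by stationarity by a factor $\log^{1+o(1)}(1/r)$ and no more. Nominal SAIL allows an improvement by a factor $1/r$. The closed form of the robust objective makes it as easy to evaluate as the nominal one, but it is harder to minimize.

## Appendix A. Related Work

Wu et al. (2026a) give local guarantees for nominal SAIL and global ones for a regularized variant. Wu et al. (2026b) extend the robust objective to rankings and prove envelope stationarity in the online setting. We know of no earlier lower bound for local or global minimization of (1).

Hardness of local minimality through copositivity goes back to Murty and Kabadi (1987); see also Ahmadi and Zhang (2022). Goel et al. (2021) prove conditional lower bounds that are exponential in the inverse accuracy for ReLU training. Here the hard objective must arise from a Bradley–Terry oracle under on-policy sampling, and we compare it with the same model at $\rho=0$.

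Several tools are borrowed. Appendix B uses the correlation method of Feldman et al. (2017), with a periodic modulation like that of Bruna et al. (2021). Algorithm 1 combines search over the concave directions (Vavasis, 1992) with the Gaussian shift from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Appendix E uses the classical perceptron covering argument and semidefinite rounding in the manner of Nemirovski, Roos and Terlaky (1999).

## Appendix B. Proof of Theorem 4.1

**Step 1: Instances.** Put $\gamma=r/(4\sqrt k)$ and $\Theta=[0,1]\times[-\gamma,\gamma]^k$, and write $\theta=(u,\zeta)$. The right derivative of $\ell_{3/4}$ at zero is $-w_0\beta(\frac14-\rho)<0$. By Lemma 3.1, we can fix a small $s\le 1/2$ and $c_1>0$ such that $\ell_{3/4}'\le-c_1$ and $(\ell^-)''\le-c_1$ on $(0,2s]$. We also require $|\ell_p|\le1$ on $[-2s,2s]$.

For a small constant $\alpha$, the null distribution $\mu_\circ$ has three parts.

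- Mass $1-\alpha-\alpha^2$ is on a prompt with loss $\ell_{3/4}(su)$.
- Mass $\alpha$ is spread evenly over $2k$ prompts with losses $\ell^-(s(u\pm\zeta_j))$.
- Mass $\alpha^2$ is on prompts indexed by $(b,X)$, with loss $\ell_{1/2}(s(\langle X,\zeta\rangle-bu))$. Here $X$ is uniform on $\{\pm k^{-1/2}\}^k$. Independently, $b$ has density $g(b)=\cos^2(\pi b/2)\mathbf 1_{|b|\le1}$.

Let $\omega\ge2\pi$ be a multiple of $\pi$. For $v\in\{\pm\gamma\}^k$, set $\chi_v=\cos\bigl(\omega(b-\langle X,v\rangle)\bigr)$ on the third part and $\chi_v=0$ elsewhere. We have
$$\int g(b)e^{im\pi b}\,db=0\qquad\text{for integers }|m|\ge2.\tag{2}$$
So $\mu_v=(1+\chi_v)\mu_\circ$ is a probability measure with the same three masses. Write $L^\circ$ and $L^v$ for the robust objectives.

**Step 2: Null minimizers.** The last two parts contribute an $O(\alpha)$-Lipschitz function. For small $\alpha$, every one of our objectives therefore decreases in $u$ at a rate bounded below by a positive constant.

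At $u=1$, the second part has Hessian at most $-\alpha c_1s^2I/k$ in $\zeta$. The third part is $\alpha^2\,\mathbb E\,\Phi(\langle X,\zeta\rangle)$, where $\Phi=\ell_{1/2}(s\,\cdot)*g$ has a bounded second derivative. Since $\mathbb EXX^\top=I/k$, its Hessian has norm $O(\alpha^2/k)$.

Thus $L^\circ(1,\cdot)$ is concave for small $\alpha$. It is also invariant under sign changes of the coordinates. Every vertex $(1,v)$ is therefore a global minimizer of $L^\circ$.

**Step 3: The hidden depression.** Put $t=\langle X,v\rangle$, so that $|t|\le r/4\le1/2$. Then
$$L^v(1,v)-L^\circ(1,v)=\alpha^2\,\mathbb E_X\int H(y)\cos(\omega y)\,dy,\qquad H(y)=\ell_{1/2}(sy)\,g(t-y).$$
The function $H$ is continuous and compactly supported. Its derivative has a single jump, at zero, of size
$$J=2s\rho\beta w_0\,g(t)\ge s\rho\beta w_0.$$
Its piecewise second derivative has total variation $O(1)$. Integrating by parts three times gives
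$$\int H(y)\cos(\omega y)\,dy=-J\omega^{-2}+O(\omega^{-3}).$$
The hypothesis on $k$ implies $\varepsilon=O(r^2/C)$. For large $C$, we can therefore choose $\omega\asymp\varepsilon^{-1/2}$ so that
$$L^v(1,v)\le\min_\Theta L^\circ-2\varepsilon.$$

Let $\theta=(u,\zeta)$ be an $(r,\varepsilon)$-minimizer of $L^v$. Then $u\ge1-r/2$, since otherwise increasing $u$ by $r/2$ would gain more than $\varepsilon$. Also $\|\zeta-v\|\le r/2$. So $(1,v)$ is within distance $r$ of $\theta$, and
$$L^v(\theta)\le L^v(1,v)+\varepsilon\le L^\circ(\theta)-\varepsilon.\tag{3}$$

**Step 4: Near-orthogonality.** By greedy packing and Hoeffding's inequality, there is a set $V$ of at least $e^{k/8}$ vertices with pairwise Hamming distance at least $k/4$. If $v,v'$ differ in $m$ places, then (2) gives
$$\mathbb E_{\mu_\circ}\chi_v\chi_{v'}=\tfrac{\alpha^2}2\,\mathbb E\cos\bigl(\omega\langle X,v-v'\rangle\bigr)=\tfrac{\alpha^2}2(\cos y)^m,\qquad y=\frac{\omega r}{2k}.$$
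Here $ky^2\asymp c^{-1}\log(1/\tau)$. Choose $c$ small enough that $e^{-ky^2/8}\le\tau^2$, and then $C$ large enough that $y\le\pi/2$. Since $0\le\cos y\le e^{-y^2/2}$, distinct members of $V$ have correlation in $[0,\tau^2/2]$.

Suppose $|\varphi|\le1$ and $|\mathbb E_{\mu_v}\varphi-\mathbb E_{\mu_\circ}\varphi|>\tau$ for $N$ members of $V$. Applying Cauchy–Schwarz to the corresponding signed sum of the $\chi_v$ gives $N^2\tau^2\le N+N^2\tau^2/2$. Hence $N\le2/\tau^2$.

**Step 5: Counting queries.** After averaging over responses and labels, each query is the mean of a function of the prompt bounded by one. Let the oracle return the null mean whenever that answer is legal.

Fix the algorithm's randomness, and consider its $Q$ queries and its output $\theta$ under null answers. Count the per-prompt loss at $\theta$, minus $\log2$, as one more query. For all but $2(Q+1)/\tau^2$ members of $V$, the run is unchanged and $|L^v(\theta)-L^\circ(\theta)|\le\tau<\varepsilon$. By (3), the algorithm fails on these members.

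For uniform $v\in V$, its success probability is thus at most $2(Q+1)\tau^{-2}e^{-k/8}$. This is below $2/3$ if $Q\le e^{k/16}$ and $C$ is large. ∎

## Appendix C. Proof of Theorem 4.2

We use two known facts. Write $\alpha(G)$ for the independence number of a graph and $A_G$ for its adjacency matrix.

- **Gap instances** (Dinur, 2007, followed by the linear reductions of Papadimitriou and Yannakakis, 1991). There is a constant $\gamma\in(0,\frac14)$ and a polynomial-time map from formulas of length $n$ to bounded-degree graphs on $d\le n\operatorname{polylog}n$ vertices, with a threshold $t\in[d/6,d]$. Satisfiable formulas give $\alpha(G)\ge(1+2\gamma)t$. Unsatisfiable formulas give $\alpha(G)\le(1-2\gamma)t$.
- **Motzkin–Straus (1965).** For $\theta\ge0$, we have $\theta^\top(I+A_G)\theta\ge\langle\mathbf1,\theta\rangle^2/\alpha(G)$.

**Step 1: A signed sum of squares.** Let $Q(\theta)=\theta^\top(I+A_G)\theta-\langle\mathbf1,\theta\rangle^2/t$. With $m=\lceil\sqrt d\rceil$,
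$$Q(\theta)=\sum_{\{j,j'\}\in E}(\theta_j+\theta_{j'})^2+\sum_j(1-\deg j)\theta_j^2-\frac{m^2}t\Bigl\langle\frac{\mathbf1}m,\theta\Bigr\rangle^2=:\sum_iq_i\langle a_i,\theta\rangle^2.$$
Each $a_i$ is nonnegative and has norm at most $\sqrt2$. Bounded degree gives
$$\sum_i|q_i|=O(d),\qquad\Bigl\|\sum_i|q_i|a_i\Bigr\|_\infty=O(1),\qquad\Bigl\|\sum_i|q_i|a_ia_i^\top\Bigr\|_{\rm op}=O(1).\tag{4}$$

**Step 2: The prompts.** Let $s>0$ be a small rational constant, and put $g=(b_-/c_-)\sum_{q_i<0}|q_i|a_i$.

- For each $q_i\ne0$, with sign $\pm$, include a prompt with loss $\ell^\pm(s\langle a_i,\theta\rangle)$ and mass $s^3|q_i|/(c_\pm d)$.
- For each coordinate $j$, include a prompt of type $(s^3e_j,p_j)$ and mass $1/(2d)$, where $p_j=\frac12+\rho+2sg_j/(w_0\beta)$.
- Put the remaining mass on a prompt of type $(0,\frac12)$.

By (4) and $\rho<1/4$, all masses and probabilities are admissible for small $s$. They are also rational.

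**Step 3: The radial derivative.** Put $f=L_\rho-\log2$ and $\dot f(\theta)=\frac{d}{d\lambda}f(\lambda\theta)\big|_{\lambda=1}$. Subscripts $\pm$ on variables denote positive and negative parts. For $|h|\le1$, the formulas of Lemma 3.1 give
$$h(\ell^\pm)'(h)=b_\pm h\pm2c_\pm h^2+O(|h|^3+h_-),$$
$$h\,\ell_{p_j}'(h)=-2sg_jh+2\rho\beta w_0h_-+O(h^2).$$
Sum these over the prompts. The two linear terms are $\pm s^4\langle g,\theta\rangle/d$, and they cancel. Using (4) and $\langle a_i,\theta\rangle_-\le\langle a_i,\theta_-\rangle$, we get, for $\|\theta\|\le1$,
$$d\cdot\dot f(\theta)=2s^5Q(\theta)+\rho\beta w_0s^3\|\theta_-\|_1+O\bigl(s^6\|\theta\|^2+s^4\|\theta_-\|_1\bigr).$$
The implied constants do not depend on $s$.

We also have $Q(\theta)=Q(\theta_+)+O(\|\theta_-\|_1)$ and $\|\theta_-\|^2\le\|\theta_-\|_1$. Fix $s$ sufficiently small and set $\eta=s^5/d$. Then
$$\dot f(\theta)\ge2\eta\bigl(Q(\theta_+)-\gamma\|\theta_+\|^2+\|\theta_-\|^2\bigr)\quad\text{for }\theta\in\Theta,\tag{5}$$
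$$\dot f(\theta)\le2\eta\bigl(Q(\theta)+\gamma\|\theta\|^2\bigr)\quad\text{for nonnegative }\theta\in\Theta.\tag{6}$$

**Step 4: The two landscapes.** We use $f(\theta)=\int_0^1\dot f(\lambda\theta)\,d\lambda/\lambda$. Since $Q(\theta_+)\ge-5\|\theta_+\|^2$, inequality (5) always gives $f(\theta)\ge-6\eta\|\theta\|^2$. So the origin is stationary.

If the formula is unsatisfiable, Motzkin–Straus gives
$$Q(\theta_+)\ge(1-\alpha(G)/t)\,\theta_+^\top(I+A_G)\theta_+\ge2\gamma\|\theta_+\|^2.$$
Hence $\dot f(\theta)\ge2\eta\gamma\|\theta\|^2$, which proves part 1.

If it is satisfiable, let $u$ be the indicator of a maximum independent set, scaled to unit norm. Then $Q(u)=1-\alpha(G)/t\le-2\gamma$. By (6), $f(\lambda u)\le-\eta\gamma\lambda^2$ for $0\le\lambda\le1$, which proves part 2.

**Step 5: Decoding.** Put $\xi=\gamma/5$ and $c_0=s^5\gamma\xi^2$. Let $\theta$ be an $(r,\varepsilon)$-minimizer with $\varepsilon=c_0r^2/d=\eta\gamma\xi^2r^2$.

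In the unsatisfiable case, moving towards the origin by $\min(r,\|\theta\|)$ gains at least $\eta\gamma\min(r,\|\theta\|)^2$. So $\|\theta\|\le\xi r$.

In the satisfiable case, suppose that $\|\theta\|\le\xi r$. The feasible point $ru/2$ is within distance $r$ of $\theta$, and
$$f(\theta)-f(ru/2)\ge\eta(\gamma/4-6\xi^2)r^2\ge\eta\gamma r^2/8>\varepsilon.$$
This is a contradiction. The formula is therefore satisfiable exactly when $\|\theta\|>\xi r$. ∎

## Appendix D. Proofs of Lemma 3.2 and Theorem 4.3

**Proof of Lemma 3.2.** Replace $|h|$ in (1) by $\sqrt{h^2+\epsilon^2}$, and let $\epsilon\downarrow0$ at the end. On the relevant interval, $\phi_z$ is convex and nonnegative, with $\phi_z,|\phi_z'|=O(1)$.

For a direction $v$, put $S_v=\partial_v\log d_\theta$ and $V_x=\operatorname{Var}_{\pi_\theta(\cdot\mid x)}\langle v,\psi\rangle$. Then
$$\partial_v^2L_\rho=\mathbb E\bigl[\phi_z''\langle v,\Delta\psi\rangle^2+2\phi_z'\langle v,\Delta\psi\rangle S_v+\phi_z(S_v^2-2V_x)\bigr].$$
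Given $x$, both $\langle v,\Delta\psi\rangle$ and $S_v$ have second moment $2V_x$. By Cauchy–Schwarz, the expression is at least $-O(\mathbb EV_x)$. Finally, $\pi_\theta\le e^{2D}\pi_{\rm ref}$, so $V_x\le e^{2D}\mathbb E_{\pi_{\rm ref}}\langle v,\psi\rangle^2$. ∎

**Proof of Theorem 4.3.** Since $\Sigma\preceq A\preceq\Sigma+2I/d$, we have $T=O(1)$, and every subproblem is convex. The discard rule makes each subproblem $O(1)$-Lipschitz.

Lemma 3.10 of Li et al. and its proof supply a bounded one-sample estimator whose mean $\bar G$ satisfies
$$L_\rho(u')\ge L_\rho(u)+\langle\bar G(u),u'-u\rangle-O(\|u'-u\|^2)\qquad(u,u'\in\Theta).$$
By convexity along segments, $\bar G(u)+A(u-z)$ is a subgradient of the subproblem. So step 3 takes $O(\varepsilon^{-2})$ projected subgradient steps, with subgradients accurate to a small multiple of $\varepsilon$. Every quantity needed is the mean of a bounded function. Statistical queries supply these means. So do batches of polynomial size, by Hoeffding's inequality and a union bound.

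Fix a round, and let $u^*$ minimize $L_\rho$ over $\Theta\cap B(\theta,r)$. Put $y=u^*-\theta$ and $K=\{\xi:\|\xi\|_A^2\le\varepsilon/2\}$. For a standard Gaussian $g$, Markov's inequality gives $\Pr(sg\in K)\ge1/2$. Since $K$ is symmetric,
$$\Pr(sg\in y+K)=e^{-\|y\|^2/(2s^2)}\,\mathbb E\bigl[\mathbf1_K(sg)\cosh(\langle y,g\rangle/s)\bigr]\ge\tfrac12e^{-r^2/(2s^2)}.$$
Except with probability $e^{-C/(2\varepsilon)}$, some center lies in $u^*+K$. That center is not discarded, and its candidate has loss at most $L_\rho(u^*)+\varepsilon/2$.

If $\theta$ is not an $(r,\varepsilon)$-minimizer, this candidate passes the test in step 4, so the algorithm continues. Each move lowers the true loss by at least $\varepsilon/8$. There are thus $O(1/\varepsilon)$ rounds, and a union bound completes the proof. ∎

## Appendix E. Proof of Theorem 4.4

### E.1 The gap $O(r^3)$

The third derivative of $L_0$ has operator norm $O(1)$ on $\Theta$. Its gradient and Hessian entries are means of bounded functions under $d_\theta$. If $\varepsilon\ge Cr^3$, then $O(d^2)$ estimates give a quadratic model within $\varepsilon/8$ of $L_0(u)-L_0(\theta)$ on $\Theta\cap B(\theta,r)$.

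Minimize the model on this set to accuracy $\varepsilon/8$. If the value found is at most $-\varepsilon/2$, move there, gaining at least $3\varepsilon/8$. Otherwise $\theta$ is an $(r,\varepsilon)$-minimizer. There are $O(1/\varepsilon)$ rounds.

For the time bound we use Bienstock (2016). A quadratic can be minimized under a fixed number of quadratic constraints, one of them strictly convex, with objective and feasibility error $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. Apply this to the two balls, and project the result onto their intersection. ∎

### E.2 Global minimization

Translate coordinates so that $\Theta=B(0,D)$. All convex programs below need only inverse-polynomial accuracy.

**Step 1: A finite sum.** Draw $n=\operatorname{poly}(d/\varepsilon)$ comparisons $z_i$ from the reference policy, and order each with its winner first. Put
$$f(\theta)=\frac1n\sum_i\frac{d_\theta(z_i)}{d_{\rm ref}(z_i)}\log\bigl(1+e^{-\beta h_\theta(z_i)}\bigr).$$
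The summands are bounded and Lipschitz. By Hoeffding's inequality on a net, $|f-L_0|\le\varepsilon/4$ on $\Theta$ with probability $0.9$.

Let $\Psi$ list the features of all responses to the sampled prompts, and set $\|v\|_\Psi=\max_{\psi\in\Psi}|\langle v,\psi\rangle|$. Writing $\psi_{i1},\psi_{i2}$ for the two sampled features, put
$$S=\frac Cn\sum_i\Bigl(\psi_{i1}\psi_{i1}^\top+\psi_{i2}\psi_{i2}^\top+\mathbb E_{\pi_{\rm ref}(\cdot\mid x_i)}\psi\psi^\top\Bigr).$$
Up to sign, the first three derivatives of $\log\pi_\theta$ are a centered feature, a covariance and a third central moment. Also $\pi_\theta\le e^{4D}\pi_{\rm ref}$ for $\|\theta\|\le2D$. On that ball, the product rule therefore gives
$$|\nabla^3f(\theta)[v,v,v']|\le\|v\|_S^2\,\|v'\|_\Psi,\qquad\|v\|_S=O(\|v\|_\Psi).\tag{7}$$

Let $u^*$ minimize $f$ on $\Theta$. It has a multiplier $0\le\lambda=O(1)$ with $\nabla f(u^*)=-\lambda u^*$ and $\lambda(D-\|u^*\|)=0$. By the second-order necessary condition, $H^*=\nabla^2f(u^*)+\lambda I$ has at most one negative eigenvalue. For $u\in\Theta$ and $\xi=u-u^*$, Taylor's formula reads
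$$f(u)-f(u^*)=\tfrac\lambda2(D^2-\|u\|^2)+\tfrac12\xi^\top H^*\xi+O(\|\xi\|_\Psi^3).\tag{8}$$

**Step 2: Guessing a center.** Fix $s\in(0,1)$ and start from $z=0$. While some $\psi\in\pm\Psi$ has $\langle u^*-z,\psi\rangle>s$, add $s\psi$ to $z$. Each step lowers $\|u^*-z\|^2$ by at least $s^2$. So an explicit list of at most $(2|\Psi|+1)^{D^2/s^2}$ points contains a point $z$ with $\|z-u^*\|_\Psi\le s$ and $\|z\|\le2D$.

We enumerate $z$ and a grid value $\hat\lambda\in[\lambda,\lambda+s^3]$, and analyze the correct guess. By (7), the matrix $H=\nabla^2f(z)+\hat\lambda I+sS$ satisfies
$$H^*\preceq H\preceq H^*+2sS+s^3I.$$
It thus has at most one negative eigenvalue. Its positive part is $H_+=H+\kappa ee^\top$, with $\|e\|=1$ and $0\le\kappa=O(1)$. We also enumerate a grid value $t$ within $s^2$ of $\langle e,u^*\rangle$.

Define the symmetric convex set $K=\{\xi:\|\xi\|_\Psi\le s,\ \xi^\top H_+\xi\le s^3\}$. By (8), for $\Lambda\ge1$,
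$$f(u)-f(u^*)\le\tfrac\lambda2(D^2-\|u\|^2)+O(\Lambda^3s^3)\qquad\text{on }\Theta\cap(u^*+\Lambda K).\tag{9}$$

**Step 3: A convex program.** The set $P=\{u\in\Theta:\|u-z\|_\Psi\le s,\ |\langle e,u\rangle-t|\le s^2\}$ contains $u^*$. Let $f_2$ be the second-order Taylor polynomial of $f$ at $z$. Let $m$ minimize over $P$ the quadratic
$$q(u)=f_2(u)+\tfrac{\hat\lambda}2\|u\|^2+\tfrac s2\|u-z\|_S^2+\tfrac\kappa2(\langle e,u\rangle-t)^2.$$
Its Hessian is $H_+$, so it is convex.

On $P$ we have $q(u)=f(u)+\frac\lambda2\|u\|^2+O(s^3)$ and $(u-u^*)^\top(H_+-H^*)(u-u^*)=O(s^3)$. By (8),
$$q(u)-q(u^*)=\tfrac12(u-u^*)^\top H_+(u-u^*)+O(s^3).$$
Since $q(m)\le q(u^*)$, it follows that $m-u^*\in\Lambda_0K$ for a known constant $\Lambda_0$.

Put $\Gamma=D^2-\|m\|^2$. If $\lambda=0$ or $\Gamma\le s^3$, then (9) shows that $m$ is $O(s^3)$-optimal.

**Step 4: Reaching the sphere.** Otherwise $\|u^*\|=D$. The vector $\xi^*=u^*-m$ lies in $\Lambda_0K$ and satisfies $2\langle m,\xi^*\rangle+\|\xi^*\|^2=\Gamma$. Hence $\xi^{*\top}J\xi^*\ge1/16$, where $J=I/\Gamma+mm^\top/\Gamma^2$.

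The matrix $\xi^*\xi^{*\top}$ is therefore feasible for the semidefinite system
$$Z\succeq0,\quad\operatorname{tr}Z\le4D^2,\quad\operatorname{tr}(JZ)\ge\tfrac1{16},\quad\operatorname{tr}(H_+Z)\le\Lambda_0^2s^3,\quad\psi^\top Z\psi\le\Lambda_0^2s^2\ \ (\psi\in\Psi).$$
Find a solution $Z$ and draw $\xi\sim N(0,64Z)$.

The variable $W=\xi^\top J\xi$ has $\mathbb EW\ge4$ and $\mathbb EW^2\le3(\mathbb EW)^2$. By the Paley–Zygmund inequality, $W\ge2$ with probability at least $1/12$. Gaussian tail bounds and Markov's inequality give $\xi\in O(\sqrt{\log|\Psi|})\,K$ with probability at least $23/24$.

Suppose both events occur. Then $\|\xi\|^2\ge\Gamma$ or $|\langle m,\xi\rangle|\ge\Gamma$, so the segment $[m-\xi,m+\xi]$ meets the sphere of radius $D$. By (9), any intersection point is $O(s^3\log^{3/2}|\Psi|)$-optimal for $f$.

Repeat the draw a constant number of times. Return the feasible candidate with the least value of $f$ over all guesses, including the points $m$. Taking $s$ to be a small multiple of $\varepsilon^{1/3}/\sqrt{\log|\Psi|}$ makes the output $\varepsilon$-optimal for $L_0$. The running time is $\exp(O(\varepsilon^{-2/3}\log^2|\Psi|))$, and $|\Psi|=n|Y|$. ∎

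## Appendix F. Limitations and future work

Theorem 4.1 does not cover methods that exploit individual samples. Our bounds for those methods are conditional. The lower bounds assume $\beta\le1$, their constants vanish as $\rho$ approaches $0$ or $1/4$, and their rewards need not be representable by the policy class. The constants in the upper bounds grow exponentially with $D$.

We have not shown that the nominal exponent $2/3$ is optimal. Its true value, and the transition to exponent $1$ when $\rho$ shrinks with $\varepsilon$, remain open.
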